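# A Note on Function Weighted Empirical Processes: A Short Proof of Zhou's Closeness Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou gave an exponential bound for the uniform distance between a weighted empirical process and a time lagged version of it, assuming independent observations, uniformly Lipschitz distribution functions and nonrandom weight functions of uniformly bounded variation. We prove this bound by taking the expectation of one telescoping sum. The proof needs no symmetrization, approximating grid or quoted concentration inequality. It also gives smaller constants and reduces the factor in front of the exponential from order $n^2$ to order $n$.

*AMS 2020 Subject Classification:* Primary 60E15. Secondary 62G30, 60F15.

*Key Words and Phrases:* Weighted empirical process, bounded variation, maximal inequality.

## 1 Introduction

Rank estimators and censored regression estimators often solve equations that are discontinuous in the parameter. A small change of the parameter shifts each residual by its own small amount. To linearize such an equation, one shows that these shifts barely affect the centered empirical process of the residuals. See Jurečková (1969) and Lai and Ying (1988) for background.

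Zhou (Technical Report 330, Lemma 2) proved an inequality of this kind in which the weights may depend on time. His proof symmetrizes twice, approximates the supremum on $2n$ random and $O(n^2)$ nonrandom points, and applies Bernstein's inequality at each point. The other standard approaches to such bounds are bracketing and chaining; see van der Vaart and Wellner (1996). They too must construct a finite approximation, count its elements and control its error. For related results on monotone or bounded variation random functions, see Hattori (2016) and Anton, Roy and Tourky (2023).

In this note we remove the approximation step. The maximum of $e^{\lambda Z(t)}$ is at most its initial value plus its total increase. When $Z$ is a sum of independent processes, we split that increase among the summands and estimate each share by conditioning on the summand concerned.

Bounding a supremum by a variation is an old idea. It is the one dimensional Sobolev inequality, as used by Gallagher (1967), and it underlies the upcrossing bounds of Davies (1977, 1987). Bednorz (2006) uses Sobolev type inequalities for suprema of general processes. Our estimate of the moment generating function is the classical one behind Bernstein's inequality. What we add is the observation that, joined by the conditioning step, these ideas prove Zhou's lemma in a few lines. We have not seen this proof elsewhere.

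## 2 The Lemmas

Lemma 1 contains the argument, and Lemma 2 applies it to obtain Zhou's result. For a function $g$ on $\mathbb R$, write $\|g\|=\sup_t|g(t)|$ and let $\mathrm{TV}(g)$ be its total variation. In the limit statements the observations, weights and lags may form triangular arrays on one probability space, with the variation bound $K$ held fixed.

**Lemma 1** *Let $Y_1,\dots,Y_n$ be independent, mean zero processes on $\mathbb R$ whose paths tend to $0$ at $-\infty$, and let $Z=\sum_i Y_i$. Suppose that, for constants $M>0$, $L$ and $v$,*

$$\|Y_i\|\le M,\qquad \mathrm{TV}(Y_i)\le L,\qquad \sum_{j=1}^n EY_j^2(t)\le v\qquad\text{for all } i \text{ and } t.$$

*Given $\epsilon>0$, put $\lambda=\epsilon/(2v+M\epsilon)$. Then for every countable $T\subset\mathbb R$,*

$$P\Big(\sup_{t\in T}|Z(t)|>\epsilon\Big)\le 2\,(1+e\,n\lambda L)\,e^{-\lambda\epsilon/2}.\tag{1}$$

PROOF: Note that $\lambda M\le1$ and $\lambda v\le\epsilon/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{\lambda Y_j(t)}\le\exp(\lambda^2EY_j^2(t))$. By independence, conditioning on the whole path $Y_i$ gives

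$$E\big[e^{\lambda Z(t)}\mid Y_i\big]=e^{\lambda Y_i(t)}\prod_{j\ne i}Ee^{\lambda Y_j(t)}\le e^{1+\lambda^2v}\le e^{1+\lambda\epsilon/2}.\tag{2}$$

By monotone convergence we may assume that $T$ is finite, say $t_1<\dots<t_m$. Put $t_0=-\infty$ and $\Delta_{ik}=|Y_i(t_k)-Y_i(t_{k-1})|$, so that $\sum_k\Delta_{ik}\le L$. Telescoping from $e^{\lambda Z(t_0)}=1$ and using $e^b-e^a\le e^b|b-a|$, we get

$$\max_k e^{\lambda Z(t_k)}\le 1+\lambda\sum_{i=1}^n\sum_{k=1}^m e^{\lambda Z(t_k)}\Delta_{ik}.$$

As $\Delta_{ik}$ depends only on $Y_i$, (2) yields

$$E\max_k e^{\lambda Z(t_k)}\le 1+\lambda e^{1+\lambda\epsilon/2}\sum_{i,k}E\Delta_{ik}\le(1+e\,n\lambda L)\,e^{\lambda\epsilon/2}.$$

By Markov's inequality, $P(\max_kZ(t_k)>\epsilon)$ is at most half the right side of (1). The same holds for $-Z$. $\diamond$

We now turn to the empirical process with time lags.

**Lemma 2** *Let $X_1,\dots,X_n$ be independent, and suppose that each $U_i(t)=P(X_i<t)$ is Lipschitz with constant $C$. Let $\xi_i$ be real constants, and let $f_i$ be nonrandom functions, not all zero, with $\mathrm{TV}(f_i)\le K<\infty$. Put*

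$$Z(t)=\sum_{i=1}^n f_i(t)\Big[I_{[X_i<t]}-U_i(t)-I_{[X_i<t+\xi_i]}+U_i(t+\xi_i)\Big],$$

$$M=\max_i\|f_i\|,\qquad v=\Big\|C\sum_{i=1}^n f_i^2(t)\,|\xi_i|\Big\|.$$

*Then for every $n$ and every $\epsilon>0$,*

$$P(\|Z\|>\epsilon)\le\Big(24+\frac{8K}{\epsilon}\Big)\,n\,\exp\Big(\frac{-\epsilon^2}{8v+4M\epsilon}\Big).\tag{3}$$

*If in addition $\max\{M,v\}=o(1/\log n)$, then $\|Z\|\to0$ almost surely.*

PROOF: Let $B_i(t)$ be the expression in square brackets. Up to sign, it is the centered indicator of an event of probability at most $C|\xi_i|$. Hence $EB_i(t)=0$, $|B_i(t)|\le1$ and $EB_i^2(t)\le C|\xi_i|$. Each of its four terms is monotone, vanishes at $-\infty$ and has variation $1$, so

$$\mathrm{TV}(f_iB_i)\le\mathrm{TV}(f_i)\,\|B_i\|+\|f_i\|\,\mathrm{TV}(B_i)\le K+4M.$$

Thus Lemma 1 applies to $Y_i=f_iB_i$ with $L=K+4M$. Let $T$ consist of the rationals and the countably many discontinuities of the $f_i$. The $B_i$ are left continuous, so $\|Z\|=\sup_T|Z|$. Since $\lambda M\le1$ and $2+8e<24$, (1) gives

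$$P(\|Z\|>\epsilon)\le(24+2e\lambda K)\,n\,e^{-\lambda\epsilon/2}.\tag{4}$$

The inequality $ex\le e^x$ at $x=\lambda\epsilon/4$ shows that $2e\lambda K\le(8K/\epsilon)e^{\lambda\epsilon/4}$, and (3) follows.

If $\max\{M,v\}=o(1/\log n)$, the right side of (3) is $O(n^{-2})$ for each fixed $\epsilon$. The Borel–Cantelli lemma finishes the proof. $\diamond$

This contains Zhou's Lemma 2 in full. With $V=M^2+C\sum_i\|f_i^2\|\,|\xi_i|$, his bound, stated for $v\le\epsilon^2/2$, is

$$P(\|Z\|>\epsilon)\le\Big(32+\frac{256Kn}{\epsilon}\Big)\,n\,\exp\Big(\frac{-\epsilon^2}{128V+\frac{16}{3}M\epsilon}\Big).\tag{5}$$

Since $v\le V$, (3) implies (5) by comparing term with term. His condition for almost sure convergence is $\max\{M,\sum_i\|f_i^2\|\,|\xi_i|\}=o(1/\log n)$, which implies ours.

His Lemma 1, for constant weights, also follows with its stated constants. Here $K=0$, and (4) bounds $p=P(\|Z\|>\epsilon)$ by $24n\exp(-\epsilon^2/(4v+2M\epsilon))$. As $24^{3/4}<16$,

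$$p\le p^{3/4}\le16\,n\exp\Big(\frac{-\epsilon^2}{32(V+M\epsilon/12)}\Big).$$

When $v+M=O(n^{-1/2})$, the right side of (3) is summable for $\epsilon=An^{-1/4}\sqrt{\log n}$ with $A$ a large constant. Thus $\|Z\|=O(n^{-1/4}\sqrt{\log n})$ almost surely, which includes the rate $o(n^{-1/4}\log n)$ noted by Zhou.

Finally, the same proof handles a single process with no lag, and then the distributions may be arbitrary.

**Lemma 3** *Let $X_1,\dots,X_n$ be any independent real random variables, and let $f_i$, $K$ and $M$ be as in Lemma 2. Then both conclusions of Lemma 2 hold for*

$$Z(t)=\sum_{i=1}^nf_i(t)\big[I_{[X_i<t]}-P(X_i<t)\big],\qquad v=\Big\|\sum_{i=1}^nf_i^2(t)\Big\|.$$

PROOF: The process $B_i(t)=I_{[X_i<t]}-P(X_i<t)$ is centered, is left continuous and vanishes at $-\infty$. It satisfies $\|B_i\|\le1$, $EB_i^2(t)\le1$ and $\mathrm{TV}(B_i)\le2$. So Lemma 1 again applies to $Y_i=f_iB_i$ with $L=K+4M$, and the rest of the proof of Lemma 2 is unchanged. $\diamond$

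This contains Zhou's Lemma 3, whose bound is (5) with $V$ replaced by $\sum_i\|f_i^2\|\ge v$.
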